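# The Lifetime of Gaussian Equivalence: A Sharp Horizon for Online SGD on Generated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long the pre-activations of a narrow network remain Gaussian when it is trained by online SGD on non-Gaussian inputs in dimension $d$. The deep Gaussian equivalence conjecture of [8] predicts that they do so for $O(d)$ steps on data from a deep generator. For inputs with independent coordinates, this is known up to a small multiple of $d\log d$ steps. We determine the horizon for whitened data. For every Lipschitz generator with whitened output, every analytic loss with polynomially growing derivatives, and every schedule of step sizes $O(1/d)$, bounded trajectories from random initialization keep Gaussian pre-activations for $d^{3/2-\varepsilon}$ steps, with error $d^{-1/2+\varepsilon}$. No stability of the dynamics is assumed, and both exponents are optimal. If the gradient noise stays non-degenerate, equivalence lasts for any polynomial number of steps. Without whitening, one outlying eigenvalue can end it after $O(d\log d)$ steps. The main tool is a coordinate-free measure of non-Gaussianity that is Lipschitz and almost superharmonic.

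## 1 Introduction

Most exact descriptions of stochastic gradient descent (SGD) in high dimension assume Gaussian inputs. The pre-activations of a narrow network are then jointly Gaussian, so the risk and the mean gradient are determined by finitely many overlaps [16, 3]. This reduction underlies the classical learning curves and the theory of the information exponent.

Goldt et al. [9, 8] observed that the same formulas stay accurate on data produced by deep generative networks. Their *deep Gaussian equivalence conjecture* [8, Conjecture 1] states that, for a random teacher and weakly correlated inputs, the pre-activations are still asymptotically Gaussian after $O(d)$ steps of online SGD. They also ask for the limits of this statement. The time horizon is an important one. Escaping a saddle already takes order $d\log d$ steps, and plateaus can be polynomially longer. On these scales a Gronwall comparison, which loses a factor $e^{Cn/d}$ in $n$ steps, gives no information.

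In this work we determine how many samples online SGD needs before it can leave the Gaussian regime. We allow generators of any depth, with arbitrary and possibly trained weights, subject to a bound on the Lipschitz constant. Such data can have many strongly non-Gaussian directions, and they need not be related to the coordinate axes.

Our analysis rests on two structural assumptions: the inputs are *whitened*, and the teacher and the initialization are *random*. We show that the worst-case lifetime of Gaussian equivalence is then $d^{3/2+o(1)}$ samples. The trajectory may cross saddles, and neurons may merge and separate again.

**Related Works.** Most fixed projections of a high-dimensional law are nearly Gaussian and have nearly linear regression functions [6, 10]. The same question for a direction drawn from a second non-Gaussian law is studied in [13]. These results do not cover directions learned from data. For empirical risk minimization, universality is proved for random features in [12], and under a pointwise normality hypothesis in [14]. See [19] for its limits, and [17] for Lipschitz generators as a data model.

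The closest work is by Gheissari and Jagannath [7]. They prove Gaussian equivalence along online SGD for mixtures of product measures, up to $\epsilon d\log d$ steps for a small constant $\epsilon$. We allow dependent coordinates, reach a polynomial horizon, and show that this horizon is optimal. Their hypotheses are weaker in other respects: they allow finite smoothness, finitely many moments, class means and deterministic delocalized vectors. Single neurons under product measures are studied in [4, 20].

As in [7] and in Dai and Bruna [5], we follow a measure of non-Gaussianity along the trajectory and close the estimate with a stopping time. Those works use the $\ell_\infty$ and $\ell_3$ norms of the weights, which control non-Gaussianity only because the features are independent.

**Notation:** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm in fixed dimension. The contraction of a symmetric tensor $T$ with $u$ is $T[u]$. Constants $c,C>0$ do not depend on $d$.

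## 2 The Generative Data Model

A sample is $z=(x,r)=\mathcal G(\omega)\in\mathbb R^d\times\mathbb R^{d'}$, where $\omega$ is a standard Gaussian vector. The learner sees the input $x$, while $r$ is a hidden part that may affect the label. The loss depends on $z$ through the pre-activations
$$\lambda=(W^\top x,\ \Theta^\top r)\in\mathbb R^m,\qquad W\in\mathbb R^{d\times K},\quad \Theta\in\mathbb R^{d'\times K'},\quad m=K+K',$$
with $m$ fixed. The matrix $\Theta$ is frozen, and some columns of $W$ may be frozen too.

**Assumption 2.1 (Whitened generator, informal).** The map $\mathcal G$ is $O(1)$-Lipschitz, $z$ is centered, and its covariance is $\Sigma=\operatorname{diag}(I_d,\Sigma_r)$.

**Assumption 2.2 (Generic weights, informal).** The pair $(W_0,\Theta)$ is Gaussian, has entries of size $O(d^{-1/2})$, and gives non-degenerate pre-activations.

A teacher that reads $x$ is a set of frozen columns of $W$, with $K'=0$. The hidden manifold model [9, 8] also fits once its inputs are whitened. There the teacher reads $\Theta^\top\omega$, with $\omega\in\mathbb R^{d'}$, $d'\asymp d$, and i.i.d. $N(0,1/d)$ weights. Put $\Phi=\mathbb E[x\omega^\top]$ and $r=\omega-\Phi^\top x$. Then $r$ is uncorrelated with $x$, and
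$$\Theta^\top\omega=(\Phi\Theta)^\top x+\Theta^\top r.$$
We append $\Phi\Theta$ to $W$ as frozen columns. Assumption 2.2 holds when $\|\Phi\|_F^2/d'$ stays away from $0$ and $1$. This ratio is the fraction of the latent variance that $x$ explains linearly.

## 3 Main Result

### 3.1 Setup

Given independent samples $z_k=(x_k,r_k)$, we consider
$$W_{k+1}=W_k+\frac1d\Big(W_k\Lambda_k+x_k\,f(\lambda_k,a_k)^\top\Big),\qquad \lambda_k=(W_k^\top x_k,\Theta^\top r_k).\tag{1}$$
Here $f$ is a fixed function with values in $\mathbb R^K$. The matrix $\Lambda_k$ and the vector $a_k$, of fixed dimension, are arbitrary functions of the past. For SGD, $\Lambda_k$ is the weight decay, $a_k$ holds the rescaled step size and the weights of the upper layers, and $-f$ is the rescaled step size times the derivative of the loss in $W^\top x$. Fix a constant $L\ge2$ and let
$$\tau=\inf\{k:\ \max(\|W_k\|,\|\Lambda_k\|,|a_k|)>L\}.$$

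Fix constants $C_\nu$, one for each multi-index $\nu$. Let $\mathcal T$ be the class of smooth $\psi:\mathbb R^m\to\mathbb R$ with $|\partial^\nu\psi(y)|\le C_\nu(1+|y|)^{C_\nu}$. Let $\lambda^\circ$ be the pre-activations of $z^\circ\sim N(0,\Sigma)$. With the weights held fixed, define
$$\operatorname{dist}(W)=\sup_{\psi\in\mathcal T}\Big(\big|\mathbb E\psi(\lambda)-\mathbb E\psi(\lambda^\circ)\big|+\big\|\mathbb E[z\psi(\lambda)]-\mathbb E[z^\circ\psi(\lambda^\circ)]\big\|\Big).$$
The first term compares population risks and the second compares population gradients.

**Theorem 3.1 (Lifetime).** Assume (A1)–(A3) of Appendix A, and fix $\varepsilon\in(0,1/2)$. With probability $1-o(1)$,
$$\operatorname{dist}(W_n)\le d^{-1/2+\varepsilon}\qquad\text{for all } n<\tau \text{ with } n\le d^{3/2-\varepsilon}.$$

Call column $i$ *frozen* if $f_i\equiv0$ and $\Lambda_ke_i=0$ for all $k$, and *trained* otherwise.

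**Theorem 3.2 (Persistent noise).** Make the same assumptions. Let $\tau'$ be the minimum of $\tau$ and the first $k$ at which the trained block of $\mathbb E[f(\lambda_k,a_k)f(\lambda_k,a_k)^\top\mid\text{past}]$ has an eigenvalue below $1/L$. With probability $1-o(1)$, we have $\operatorname{dist}(W_n)\le d^{-1/2+\varepsilon}$ for all $n<\tau'$ with $n\le d^L$.

**Theorem 3.3 (Breakdown).** Let $K=1$, $K'=0$ and $w_0\sim N(0,I_d/d)$. There are $\kappa_3>0$ and two families of centered, $O(1)$-Lipschitz generators with the following properties, for every small fixed $\gamma>0$.

- **(a)** The first has covariance $I_d$. With probability $1-o(1)$, we have $\|\mathbb E[x(w_0\cdot x)^2]\|\ge cd^{-1/2}$, and SGD on $-(w\cdot x)^3/3$ with step $\gamma d^{-5/4}$ reaches $\mathbb E(w\cdot x)^3\ge\kappa_3$ within $O(d^{3/2})$ steps.
- **(b)** The second has covariance $\operatorname{diag}(2,1,\dots,1)$. With probability at least $1/2$ for large $d$, SGD on $-(w\cdot x)^2/2+3\|w\|^2/4$ with step $\gamma/d$ reaches $|\mathbb E(w\cdot x)^3|\ge\kappa_3$ within $O(d\log d)$ steps.

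In both cases $\|w_k\|\le3$ up to that time.

Part (a) is an instance of (1), with $f(\lambda,a)=a\lambda^2$ and $a=\gamma d^{-1/4}$. Its two expectations vanish for Gaussian inputs, so neither exponent in Theorem 3.1 can be improved. Part (b) shows that whitening cannot be replaced by a bounded condition number.

Three remarks on the scope follow.

- *On what is compared.* As in the conjecture, true and Gaussian inputs are compared at the weights reached on the true data. We do not claim that a true run and a Gaussian run stay close. Near an unstable point, even two Gaussian runs separate.
- *On analyticity.* Networks of bounded width and depth with tanh, erf, GELU, softplus or polynomial activations are covered, under the square loss or the cross-entropy with soft labels. The generator only has to be Lipschitz, so it may use ReLU.
- *On adaptivity.* The choice of $a_k$ and $\Lambda_k$ may use full knowledge of the generator. No bounded tuning of (1) finds a non-Gaussian direction within $d^{3/2-\varepsilon}$ samples.

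### 3.2 Main Elements of the Proof

This subsection is an outline. The proofs are in the appendices.

**A potential for non-Gaussianity.** Let $F$ be the characteristic function of $z$ divided by that of $z^\circ$. Its gradient measures the error in Gaussian integration by parts. The Poincaré inequality bounds the Hessians of $F$ and of its directional derivatives in Frobenius norm. It follows that a damped version of
$$\mathcal E=\big(\|\nabla F\|^2+\operatorname{tr}(\nabla^2F)^4+d^{-1}\big)^{1/4}$$
is Lipschitz and almost superharmonic. Martingales built from the samples keep $\mathcal E$ near $d^{-1/4}$, except with probability about $e^{-\sqrt d}$. The non-Gaussian part of the drift is only of order $\mathcal E^2$.

**Removing the instability.** For whitened inputs, the Gaussian part of the drift multiplies $W$ on the right by a $K\times K$ matrix. This can be exponentially unstable, but it does not move the column span. We remove it by a change of frame. The price is a union bound over $e^{O(n/d)}$ combinations of columns, which the tail bound above can absorb.

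**Noise controls the remaining drift.** A combination of columns that receives gradient noise of size $\sigma$ receives non-Gaussian drift of size at most about $\sigma\mathcal E^2$. Noise accumulates in the norm, and the norm is bounded. By Cauchy–Schwarz, the total non-Gaussian drift is at most about $\mathcal E^2\sqrt{n/d}$. This is smaller than $\mathcal E\approx d^{-1/4}$ when $n\ll d^{3/2}$.

## 4 Conclusions and Future Directions

On whitened data from a Lipschitz generator, online SGD cannot leave the Gaussian regime in polynomially fewer than $d^{3/2}$ steps, and it can leave in $O(d^{3/2})$ steps. Persistent gradient noise postpones the breakdown beyond every polynomial horizon.

We do not treat unwhitened data whose spectrum has no outliers. There the Gaussian drift acts differently on each eigenspace, and we expect the horizon to depend on the spectral edges. The optimal horizon for symmetric inputs, and extensions to non-analytic losses and growing width, also remain open.

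# Appendix

## A Formalized Assumptions

**(A1) Data.** The map $\mathcal G$ is $L$-Lipschitz, $d'\le Ld$, $\mathbb Ez=0$ and $\mathbb Ezz^\top=\Sigma=\operatorname{diag}(I_d,\Sigma_r)$.

**(A2) Initialization.** The entries of $(W_0,\Theta)$ form a centered Gaussian vector with covariance at most $(L/d)I$, independent of the data. Moreover $\mathbb EW_0^\top W_0\succeq I/L$ and $\mathbb E\Theta^\top\Sigma_r\Theta\succeq I/L$.

**(A3) Regularity.** The function $f$ is real analytic, and it and each of its derivatives have polynomial growth. There is a filtration $(\mathcal F_k)$ such that $W_0,\Theta,\Lambda_k,a_k$ and $\omega_0,\dots,\omega_{k-1}$ are $\mathcal F_k$-measurable, while $\omega_k$ is independent of $\mathcal F_k$.

We write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

**Remark A.1.** By Gaussian concentration and the Gaussian Poincaré inequality, $\|\Sigma\|\le L^2$, unit linear forms in $z$ are uniformly sub-Gaussian, and $d/2\le\|x\|^2\le2d$ with probability $1-O(e^{-cd})$. For symmetric $B$,
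$$\operatorname{Var}(z^\top Bz)\le4L^2\,\mathbb E\|Bz\|^2\le C\|B\|_F^2.\tag{2}$$
The entries of $W_0^\top W_0$, $\Theta^\top\Theta$ and $\Theta^\top\Sigma_r\Theta$ have variance $O(1/d)$. Hence the following event has probability $1-o(1)$:
$$\mathcal I=\{W_0^\top W_0\succeq I/2L,\ \ \Theta^\top\Sigma_r\Theta\succeq I/2L,\ \ \|W_0\|+\|\Theta\|\le C\}.$$

**Conventions.** Throughout, $d$ is large, and
$$b=d^{-1/2+\varepsilon/4},\qquad\rho=d^\eta.$$
We write $X\lesssim Y$ if $X\le\rho^{C_0}Y$, where $C_0$ depends only on $m$. Constants and powers of $\log d$ are eventually below $\rho$, even if they depend on $\eta$. Finitely many exponents $C_0$ occur, and we fix $\eta>0$ so small that every such factor $\rho^{C_0}$ is at most $d^{\varepsilon/8}$. For $w\in\mathbb R^{d+d'}$, set
$$q(w)=w^\top\Sigma w,\qquad \Delta(w)=\mathbb E\big[(z-i\Sigma w)e^{iw\cdot z}\big].$$
The vector $\Delta$ vanishes identically when $z$ is Gaussian.

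## B Proof of the Potential Estimates

### B.1 The Potential

**Lemma B.1.** There is a smooth positive function $\mathcal E$ on $\mathbb R^{d+d'}$ with $\mathcal E(0)=d^{-1/4}$ such that, everywhere and for all $0\preceq S\preceq I$,
$$\|\nabla\mathcal E\|\lesssim1,\qquad\|\nabla^2\mathcal E\|\lesssim d^{1/4},\qquad\operatorname{tr}(S\nabla^2\mathcal E)\lesssim d^{3/4},\tag{3}$$
$$\|\Delta(w)\|\le e^{\|w\|^2/\rho^2}\max_\pm\mathcal E(\pm w)^2.\tag{4}$$

*Proof.* Define
$$F(w)=e^{q(w)/2}\,\mathbb E[\cos(w\cdot z)+\sin(w\cdot z)],\qquad\varphi(w)=\frac{q(w)}2+\frac{\|w\|^2}{\rho^2},\qquad T_j=e^{-\varphi}\nabla^jF,$$
$$Z_1=\|T_1\|^2,\qquad Z_2=\operatorname{tr}T_2^4,\qquad Z=Z_1+Z_2,\qquad\mathcal E=(Z+d^{-1})^{1/4}.$$
Since $z$ is centered with covariance $\Sigma$, both $\nabla F$ and $\nabla^2F$ vanish at $0$. This gives $\mathcal E(0)=d^{-1/4}$.

The gradient of $e^{q/2}\mathbb Ee^{iw\cdot z}$ is $ie^{q/2}\Delta$. Separating even and odd parts gives
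$$2e^{q(w)}\|\Delta(w)\|^2=\|\nabla F(w)\|^2+\|\nabla F(-w)\|^2,$$
which proves (4).

*Step 1: bounds on the tensors.* Let $p=e^{q/2+iw\cdot z}$, and let $B$ be symmetric with $\|B\|_F=1$. Then $\langle B,\nabla^2p\rangle=\pi p$, where
$$\pi=-(z^\top Bz-\operatorname{tr}B\Sigma)+2i\,z^\top B\Sigma w+w^\top\Sigma B\Sigma w.$$
By (2), $\pi$ and its first two derivatives in $w$ along unit vectors have $L^2$ norm at most $C(1+\|w\|)^2$. The same holds for $p$, with an extra factor $e^{q/2}$. The product rule and Cauchy–Schwarz give, for unit $u,v$,
$$\|T_1\|,\ \|T_2\|_F,\ \|T_3[u]\|_F,\ \|T_4[u,v]\|_F\ \le\ C(1+\|w\|)^4e^{-\|w\|^2/\rho^2}\lesssim1.\tag{5}$$

Put $\ell=Z^{1/4}\le\mathcal E$. We have $\|\nabla\varphi\|\le C\|w\|$ and $0\preceq\nabla^2\varphi\preceq CI$. The decay in (5) therefore gives
$$(1+\|\nabla\varphi\|)\,\ell\lesssim1.\tag{6}$$
By definition, $\|T_1\|\le\ell^2$, $\|T_2\|\le\ell$ and $\|T_2^2\|_F\le\ell^2$. Hence $\|T_2^3\|_F\le\ell^3$ and $\|T_2^3\|_*\le\|T_2\|_F\|T_2^2\|_F\lesssim\ell^2$.

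*Step 2: derivatives without the weight.* For $j=1,2$, let $g_j$ and $H_j$ be $e^{-2j\varphi}$ times the gradient and the Hessian of $e^{2j\varphi}Z_j$. Then $g_1=2T_2T_1$ and $g_2\cdot u=4\operatorname{tr}(T_2^3T_3[u])$, so $\|g_j\|\lesssim\ell^3$. Also
$$H_1=2T_3[T_1]+2T_2^2,\qquad H_2=4T_4[T_2^3]+H',$$
$$u^\top H'u=8\operatorname{tr}(T_2^2T_3[u]^2)+4\operatorname{tr}\big((T_2T_3[u])^2\big)\in\big[0,\ 12\|T_2T_3[u]\|_F^2\big].$$

By (5) and the spectral decomposition of $T_2^3$, the matrices $T_3[T_1]$ and $T_4[T_2^3]$ have Frobenius norm $\lesssim\ell^2$. The matrices $T_2^2$ and $H'$ are positive semidefinite with operator norm $\lesssim\ell^2$. Both have trace $\lesssim1$, since the symmetry of $T_3$ gives
$$\sum_i\|T_2T_3[e_i]\|_F^2=\sum_i\|T_3[T_2e_i]\|_F^2\lesssim\|T_2\|_F^2.$$
Using $\mathcal E^2\ge d^{-1/2}$, we obtain $\|H_j\|\lesssim\mathcal E^2$ and $\|H_j\|_*\lesssim\sqrt d\,\ell^2+1\lesssim\sqrt d\,\mathcal E^2$.

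*Step 3: the weight.* We have $\nabla Z_j=g_j-2jZ_j\nabla\varphi$, which has norm $\lesssim\ell^3$ by (6). Next,
$$\nabla^2Z_j=H_j+\Big[4j^2Z_j\nabla\varphi\nabla\varphi^\top-2j(g_j\nabla\varphi^\top+\nabla\varphi\,g_j^\top)\Big]-2jZ_j\nabla^2\varphi.$$
By (6), the bracket and the last term have operator norm $\lesssim\ell^2$. The bracket has rank at most two, and the last term is negative semidefinite. Thus $\|\nabla^2Z\|\lesssim\mathcal E^2$ and $\operatorname{tr}(S\nabla^2Z)\lesssim\sqrt d\,\mathcal E^2$. Now (3) follows from $\mathcal E\ge d^{-1/4}$ and
$$\nabla\mathcal E=\frac{\nabla Z}{4\mathcal E^3},\qquad\nabla^2\mathcal E=\frac{\nabla^2Z}{4\mathcal E^3}-\frac{3\nabla\mathcal E\nabla\mathcal E^\top}{\mathcal E}.\qquad\square$$

### B.2 The Potential along Martingales

Call $\zeta\in\mathbb R^{d+d'}$ a *step of amplitude $A$* if
$$\zeta=d^{-1/2}(\alpha X-\mathbb E[\alpha X]),$$
where $X$ is a centered $L$-Lipschitz function of a standard Gaussian vector $\omega$, and $\alpha$ is any measurable function of $\omega$ with $|\alpha|\le A$. The multiplier $\alpha$ may depend on $X$, and $A$ need not be small.

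**Lemma B.2.** Let $U$ be smooth and satisfy (3) with $\le$ in place of $\lesssim$. For every step of amplitude $A$, every $w$ and every $\theta>0$,
$$\log\mathbb E\,e^{\theta(U(w+\zeta)-U(w))}\le CA^2\Big(\theta d^{-1/4}+\frac{\theta^2\log d}d\Big).$$

*Proof.* Put $\mu=d^{-1/2}\mathbb E[\alpha X]$, so that $\|\mu\|\le LA/\sqrt d$, and put $w'=w-\mu$. For deterministic $\beta\in[-A,A]$, let
$$G(\beta)=U(w'+\beta X/\sqrt d)-U(w'),\qquad\bar G(\beta)=\mathbb EG(\beta).$$
Set $\Xi=G(\alpha)-\bar G(\alpha)$.

*The mean for fixed $\beta$.* By the Clark–Ocone formula, $X$ is a Brownian stochastic integral over $[0,1]$ whose integrand has operator norm at most $L$. Itô's formula and the trace bound give $\bar G(\beta)\le CA^2d^{-1/4}$.

*The fluctuations of $\Xi$.* Each $G(\beta)$ is $LA/\sqrt d$-Lipschitz in $\omega$, and so is $\sup_\beta|G(\beta)-\bar G(\beta)|$. Use a grid of spacing $A/d$ and the bound $|G'(\beta)|\le\|X\|/\sqrt d$. They show that this supremum has mean at most $CA\sqrt{\log d/d}$. Hence $\Xi$ has sub-Gaussian norm at most $CA\sqrt{\log d/d}$.

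*The mean of $\Xi$.* Let
$$D(\beta)=d^{-1/2}\big(\nabla U(w'+\beta X/\sqrt d)-\nabla U(w')\big)\cdot X.$$
Its gradient in $X$ has norm at most $2|\beta|d^{-3/4}\|X\|$. By the Poincaré inequality, its standard deviation is at most $C|\beta|d^{-1/4}$. Since $X$ is centered,
$$\Xi=d^{-1/2}\alpha\,\nabla U(w')\cdot X+\int_0^\alpha\big(D(\beta)-\mathbb ED(\beta)\big)\,d\beta.$$
Bound the integral by that of the absolute value over $[-A,A]$. This gives $\mathbb E\Xi\le\nabla U(w')\cdot\mu+CA^2d^{-1/4}$.

Finally, $U(w)-U(w')\ge\nabla U(w')\cdot\mu-d^{1/4}\|\mu\|^2$. Combining these bounds,
$$U(w+\zeta)-U(w)=\Xi+\bar G(\alpha)-\big(U(w)-U(w')\big)\le\Xi-\mathbb E\Xi+CA^2d^{-1/4}.$$
The sub-Gaussian bound on $\Xi$ completes the proof. $\square$

A superscript $x$ denotes the first $d$ coordinates of a vector.

**Corollary B.3.** Let $N_n=\sum_{k=-1}^{n-1}\zeta_k$. Suppose that, given the past, $\zeta_k$ is a step of predictable amplitude $A_k$. Put $\mathcal A_n=\sum_{k=-1}^{n-1}A_k^2$. With probability at least $1-3e^{-\sqrt d\log^2d}$, for all $n$,
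$$\mathcal E(N_n)\lesssim d^{-1/4}(1+\mathcal A_n),\tag{7}$$
$$\Big|\sum_{k=0}^{n-1}N_k^x\cdot\zeta_k^x\Big|\lesssim d^{-1/4}\Big(1+\mathcal A_n\max_{k\le n}\|N_k^x\|^2\Big).\tag{8}$$

*Proof.* Take $\theta=d^{3/4}$ and $U=\rho^{-C_0}\mathcal E$. By Lemma B.2,
$$\exp\big(\theta(U(N_n)-U(0))-C\sqrt d\,\log d\;\mathcal A_n\big)$$
is a supermartingale that starts from $1$. The maximal inequality gives (7). For (8), the variable $\pm N_k^x\cdot\zeta_k^x$ is conditionally centered, with sub-Gaussian norm at most $CA_k\|N_k^x\|/\sqrt d$. Apply the same argument with the same $\theta$. $\square$

## C Proof of Gaussian Equivalence along Online SGD

### C.1 One-Step Estimates

On $\mathcal I$, when $W_k$ has full column rank, define
$$Q_k=\operatorname{diag}(W_k^\top W_k,\Theta^\top\Sigma_r\Theta),\qquad Y_k=\operatorname{diag}(W_k,\Theta)\,Q_k^{-1/2},\qquad y_k=Y_k^\top z_k.$$
Then $Y_k^\top\Sigma Y_k=I$, $\|Y_k\|\le C$ and $\lambda_k=Q_k^{1/2}y_k$.

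Call $W_k$ *good* if it has full column rank and $\|\Delta(Y_k\xi)\|\le b$ for all $|\xi|\le\rho$. By (4) and the choice of $\eta$, a matrix $W_k$ of full column rank is good as soon as
$$\mathcal E(Y_k\xi)\lesssim d^{-1/4}\qquad\text{for all }|\xi|\le\rho.\tag{9}$$

Let $\kappa(y)=\kappa_0(y/\log d)$, where $\kappa_0:\mathbb R^m\to[0,1]$ is smooth, equals $1$ on the unit ball, and vanishes outside the ball of radius $2$. Define
$$h_k=\kappa(y_k)f(\lambda_k,a_k),\qquad(J_k)_{ij}=\mathbb E_k\big[\kappa(y_k)\,\partial_{\lambda_i}f_j(\lambda_k,a_k)\big]\quad(i,j\le K),$$
$$R_k=\mathbb E_k[x_kh_k^\top]-W_kJ_k,\qquad\sigma_k(s)^2=\int_{[0,1]^m}\big(s\cdot f(Q_k^{1/2}y,a_k)\big)^2dy\quad(s\in\mathbb R^K).$$
Thus $R_k$ is the non-Gaussian part of the drift. The quadratic form $\sigma_k(s)^2$ measures the noise received by $W_ks$.

**Lemma C.1.** On $\mathcal I$, suppose that $k<\tau$ and $W_k$ is good. Then $\operatorname{dist}(W_k)\lesssim b$ and $\|J_k\|\le C$. For every $s$, we have $\sigma_k(s)\le C|s|$ and
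$$|h_k\cdot s|\le\rho\,\sigma_k(s),\qquad\mathbb E_k(h_k\cdot s)^2\ge\rho^{-1}\sigma_k(s)^2,\tag{10}$$
$$\|R_ks\|\lesssim b\,\sigma_k(s),\qquad\|W_kJ_ks\|\lesssim\sigma_k(s).\tag{11}$$

*Proof.* The bounds on $J_k$ and $\sigma_k$ follow from polynomial growth and $\|Q_k\|\le C$. Let $g(y)=s\cdot f(Q_k^{1/2}y,a_k)$. If $\sigma_k(s)=0$, then $g\equiv0$ by analyticity, and (10)–(11) are trivial. Otherwise normalize $\sigma_k(s)=1$.

Apply Lemma E.2 with the parameter $(Q_k^{1/2},a_k,s/|s|)$, which ranges over a fixed compact set. It gives $|\partial^\nu g(y)|\le C(1+|y|)^C$, with $C$ depending on $\nu$ but not on the parameter. So Lemma E.1 applies to $\kappa g$ and $(\kappa g)^2$. The first bound in (10) is immediate. The second holds because $(\kappa g)^2$ has standard Gaussian expectation at least $c$.

Let $\nabla_1$ be the gradient in the first $K$ coordinates. The $x$-block of Lemma E.1 gives
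$$\big\|\mathbb E_k[x_k(h_k\cdot s)]-W_k(W_k^\top W_k)^{-1/2}\,\mathbb E_k[\kappa\nabla_1g+g\nabla_1\kappa]\big\|\lesssim b.$$
By the chain rule, the term with $\kappa\nabla_1g$ equals $W_kJ_ks$. The term with $\nabla_1\kappa$ is at most $1/d$, because it is supported on $|y_k|\ge\log d$. This proves the first bound in (11). The second follows because $\|\mathbb E_k[x_k(h_k\cdot s)]\|\le\rho$.

For $\psi\in\mathcal T$, apply Lemma E.1 to $\kappa(y)\psi(Q_k^{1/2}y)$ and to its first derivatives, and use Gaussian integration by parts for $z^\circ$. Removing $\kappa$ costs at most $1/d$, by the sub-Gaussian tails and $\|\Sigma\|\le L^2$. This gives $\operatorname{dist}(W_k)\lesssim b$. $\square$

Call sample $k$ *typical* if $|y_k|\le\log d$ and $d/2\le\|x_k\|^2\le2d$. This fails with conditional probability at most $e^{-c\log^2d}$. For a typical sample, $h_k=f(\lambda_k,a_k)$.

### C.2 A Moving Frame

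Let $n_*=\lfloor d^{3/2-\varepsilon}\rfloor$. We define matrices $\Pi_n,S_n,P_n$ recursively, starting from $\Pi_0=S_0=I$ and $P_0=0$. Put $V_n=W_n\Pi_n^{-1}$. The recursion runs until the first time $T$ at which $n=\tau\wedge n_*$ or the following condition fails:
$$W_n\text{ is good}\qquad\text{and}\qquad V_n^\top V_n\succeq S_n/4L.\tag{12}$$
Outside $\mathcal I$, set $T=0$.

Let $k<T$ and $|s|_k^2=s^\top\Pi_k^\top S_k\Pi_ks$. Call step $k$ *regular* if
$$\sigma_k(s)\le\sqrt d\,\big|(I+(\Lambda_k+J_k)/d)s\big|_k\qquad\text{for all }s,$$
and *exceptional* otherwise. This is decided by $\mathcal F_k$. An exceptional step is one in which a single sample can overwrite a collapsed direction. Define
$$M_k=I+\frac{\Lambda_k+\mathbf 1_{\rm reg}J_k}{d},\qquad\Pi_{k+1}=\Pi_kM_k,\qquad v_k=\frac{\Pi_{k+1}^{-\top}h_k}{\sqrt d},$$
$$s^\top B_ks=\frac{\sigma_k(\Pi_{k+1}^{-1}s)^2}d,\qquad S_{k+1}=S_k+v_kv_k^\top,\qquad P_{k+1}=P_k+\mathbf 1_{\rm reg}B_k,$$
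with $B_k$ symmetric. Thus $S_n$ records the realized noise, and $P_n$ records the predicted noise of the regular steps.

For a typical sample, (1) becomes
$$V_{k+1}-V_k=\begin{cases}d^{-1/2}\big(x_kv_k^\top-\mathbb E_k[x_kv_k^\top]\big)+d^{-1}R_k\Pi_{k+1}^{-1}&\text{if $k$ is regular},\\ d^{-1/2}x_kv_k^\top&\text{if $k$ is exceptional.}\end{cases}\tag{13}$$
Since $\|M_k-I\|\le C/d$, for $n\le T$ we have the crude bounds
$$\|\Pi_n^{\pm1}\|,\ \|S_n\|,\ \|P_n\|\le\exp(Cd^{1/2-\varepsilon}).\tag{14}$$

The count in the next lemma uses the determinant argument familiar from linear bandits [1].

**Lemma C.2.** With probability $1-o(1)$, at most $\sqrt d$ steps are exceptional, and $P_n\preceq\rho^7S_n$ for all $n\le T$.

*Proof.* Fix $k<T$, and put
$$\tilde B=S_k^{-1/2}B_kS_k^{-1/2},\qquad\tilde v=S_k^{-1/2}v_k,\qquad u=\frac{\tilde v}{\sqrt{1+|\tilde v|^2}}.$$
Then $\|\tilde B\|=\sup_{s\ne0}\sigma_k(s)^2/(d\,|M_ks|_k^2)$. At a regular step, $\|\tilde B\|\le1$.

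At an exceptional step, choose $s$ that violates the defining inequality. By (12) and (11), $|J_ks|_k\le C\|W_kJ_ks\|\lesssim\sigma_k(s)$. Hence $|M_ks|_k\le2\sigma_k(s)/\sqrt d$, and so $\|\tilde B\|\ge1/4$.

By (10), $|\tilde v|^2\le\rho^2\|\tilde B\|$ and $\mathbb E_k\tilde v\tilde v^\top\succeq\tilde B/\rho$. Therefore
$$\mathbb E_kuu^\top\succeq\rho^{-4}\tilde B\ \ \text{ at regular steps},\qquad\mathbb E_k|u|^2\ge\rho^{-4}\ \ \text{ at exceptional steps}.\tag{15}$$

*Counting.* We have $|u|^2\le\log(1+|\tilde v|^2)=\log\det S_{k+1}-\log\det S_k$. By (14) and (15), the expected number of exceptional steps is at most $C\rho^4d^{1/2-\varepsilon}=o(\sqrt d)$. Markov's inequality gives the first claim.

*Comparison.* Let $p=\lceil1/\eta\rceil$, $\Psi_k=\operatorname{tr}(S_k^{-1}P_k)^p$ and $\tilde P=S_k^{-1/2}P_{k+1}S_k^{-1/2}$. We use the Lieb–Thirring inequality $\operatorname{tr}(AB)^p\le\operatorname{tr}(A^pB^p)$ for $A,B\succeq0$. With the Sherman–Morrison formula, it gives
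$$\Psi_{k+1}=\operatorname{tr}\big((I-uu^\top)\tilde P\big)^p\le\operatorname{tr}\big((I-uu^\top)^p\tilde P^p\big)\le\operatorname{tr}\tilde P^p-u^\top\tilde P^pu.$$

At an exceptional step, $\operatorname{tr}\tilde P^p=\Psi_k$, so $\Psi$ does not increase. At a regular step, convexity of $X\mapsto\operatorname{tr}X^p$ gives $\operatorname{tr}\tilde P^p\le\Psi_k+p\operatorname{tr}(\tilde P^{p-1}\tilde B)$. Hence, by (15),
$$\mathbb E_k\Psi_{k+1}-\Psi_k\le\operatorname{tr}\big[(p\tilde P^{p-1}-\rho^{-4}\tilde P^p)\tilde B\big]\le K(p\rho^4)^p.$$
So $\Psi_{k\wedge T}+(n_*-k)K(p\rho^4)^p$ is a non-negative supermartingale for $k\le n_*$. With probability at least $1-Kn_*/d^2$, it stays below $d^2(p\rho^4)^p$. Taking $p$-th roots gives $P_n\preceq p\rho^6S_n\preceq\rho^7S_n$. $\square$

### C.3 Proof of Theorem 3.1

We show that (12) holds at $n=T$ with probability $1-o(1)$. Then $T=\tau\wedge n_*$, every earlier state is good, and Lemma C.1 gives the theorem.

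*Step 1: a family of martingales.* Fix deterministic $s\in\mathbb R^K$, $s'\in\mathbb R^{K'}$ and $\alpha\in\mathbb R^{\lfloor\sqrt d\rfloor}$. Define $N_n(s,s',\alpha)$ through the following increments.

- The first increment is $\zeta_{-1}=(W_0s,\Theta s')$. By (A2), it is a step of amplitude $(|s|^2+|s'|^2)^{1/2}$.
- At a regular step, $\zeta_k=d^{-1/2}\big(x_k(v_k\cdot s)-\mathbb E_k[x_k(v_k\cdot s)],\,0\big)$. By (10), it has amplitude $\rho(s^\top B_ks)^{1/2}$.
- At the $j$-th exceptional step, for $j\le\sqrt d$, $\zeta_k=d^{-1/2}(\alpha_jx_k,0)$. It has amplitude $|\alpha_j|$.

All other increments, including those with $k\ge T$, are zero.

Let $\mathcal N$ be the set of triples with entries in $[-\rho^2,\rho^2]$ such that the entries of $s,s'$ are multiples of $e^{-\sqrt d}$ and those of $\alpha$ are multiples of $d^{-2}$. Then $\log|\mathcal N|\le C\sqrt d\log d$. Hence (7) and (8) hold for all triples in $\mathcal N$ with probability $1-o(1)$.

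We work on this event, on $\mathcal I$, on the event of Lemma C.2, and on the event that all samples before $T$ are typical. The rest of the proof is deterministic.

*Step 2: selecting a martingale.* Let $n=T$. Take any $s,s'$ with $s^\top S_ns\le\rho^3$ and $|s'|\le\rho^2$. Put $\alpha_j=v_k\cdot s$ if $k$ is the $j$-th exceptional step, and set the unused entries of $\alpha$ to zero. Then
$$|s|^2+\sum_{k<n\ \rm regular}(v_k\cdot s)^2+\sum_j\alpha_j^2=s^\top S_ns.\tag{16}$$
By Lemma C.2, $s^\top P_ns\lesssim1$, and so $\mathcal A_n\lesssim1$. By (13), (11) and Cauchy–Schwarz,
$$\big\|(V_ns,\Theta s')-N_n(s,s',\alpha)\big\|\lesssim\frac b{\sqrt d}\sum_{k<n\ \rm regular}(s^\top B_ks)^{1/2}\le b\sqrt{\frac nd}\,(s^\top P_ns)^{1/2}\lesssim d^{-1/4-\varepsilon/4}.\tag{17}$$

Round $(s,s',\alpha)$ toward zero to a point of $\mathcal N$. The vector $N_n$ is linear in the triple. By (14), rounding changes it by at most $1/d$, and changes $\mathcal A_n$ and the left side of (16) by $o(1)$. From (7), (17) and the Lipschitz bound in (3),
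$$\mathcal E(V_ns,\Theta s')\lesssim d^{-1/4}.\tag{18}$$

*Step 3: noise accumulates in the norm.* For the rounded triple and every $j\le n$,
$$\|N_j^x\|^2=\|W_0s\|^2+\sum_{k=0}^{j-1}\|\zeta_k\|^2+2\sum_{k=0}^{j-1}N_k^x\cdot\zeta_k^x.$$
For typical samples $\|\zeta_k\|\le CA_k$, so the first two terms are $\lesssim1$. By (8), it follows that $\max_{j\le n}\|N_j^x\|^2\lesssim1$, and then that the last term is $o(1)$.

Next, $\|W_0s\|^2\ge|s|^2/2L$. At a regular step, $\|\zeta_k\|^2\ge(v_k\cdot s)^2/4-A_k^2/d$. At the $j$-th exceptional step, $\|\zeta_k\|^2\ge\alpha_j^2/2$. Undoing the rounding and using (16) and (17), we find
$$\|V_ns\|^2\ge\frac{s^\top S_ns}{2L}-o(1),$$
uniformly in $s$. Taking $s^\top S_ns=1$ yields $V_n^\top V_n\succeq S_n/4L$. In particular, $W_n$ has full column rank.

*Step 4: conclusion.* Let $|\xi|\le\rho$. The matrices $V_n$ and $W_n$ have the same column span. Hence $Y_n\xi=(V_ns,\Theta s')$ with $\|V_ns\|\le\rho$ and $|s'|\le C\rho$. Step 3 gives $s^\top S_ns\le4L\rho^2\le\rho^3$. Thus (18) applies and gives (9), so (12) holds at $n=T$. $\square$

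### C.4 Proof of Theorem 3.2

Now let $T$ be the first $n$ at which $n=\tau'\wedge\lfloor d^L\rfloor$ or $W_n$ is not good, with $T=0$ outside $\mathcal I$. Again it suffices to show that $W_T$ is good. With probability $1-o(1)$, the event $\mathcal I$ holds and all samples before $T$ are typical. On this event, for $k<T$,
$$W_{k+1}=W_kM_k+D_k,\qquad M_k=I+\frac{\Lambda_k+J_k}d,\qquad D_k=\frac{x_kh_k^\top-W_kJ_k}d.$$
Note that $\mathbb E_kD_k=R_k/d$. Write $\Pi_{j,n}=M_j\cdots M_{n-1}$, and let a hat denote restriction to the trained indices. Since $M_ke_i=e_i$ for frozen $i$, we have $\hat\Pi_{j,n}=\hat M_j\cdots\hat M_{n-1}$.

*Step 1: the trained columns forget the past.* Let $P^\perp$ project orthogonally to the frozen columns of $W$. Put $U_k=P^\perp\hat W_k$ and $\Gamma_k=U_k^\top U_k$. Then $U_{k+1}=U_k\hat M_k+P^\perp\hat D_k$. For typical samples, $\|P^\perp x_k\|^2\ge\|x_k\|^2-|y_k|^2\ge d/3$. Expanding the square gives
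$$\Gamma_{k+1}\succeq\hat M_k^\top\Gamma_k\hat M_k+\Xi_k-o(1/d)I,\qquad\Xi_k=\hat M_k^\top U_k^\top\hat D_k+\hat D_k^\top U_k\hat M_k+\frac{\hat h_k\hat h_k^\top}{3d}.$$

The columns of $U_k$ lie in the span of $W_k$, so $|U_k^\top x_k|\le C|y_k|$. As $h_k$ vanishes for $|y_k|>2\log d$, we always have $\|\Xi_k\|\lesssim1/d$. By (11) and $k<\tau'$, we also have $\mathbb E_k\Xi_k\succeq I/(4Ld)$.

On a window of at most $d$ steps starting at $j$, the matrices $\hat\Pi_{j,k+1}^{\pm1}$ are bounded and $\mathcal F_k$-measurable. Apply Azuma's inequality to the entries of
$$\sum_k\hat\Pi_{j,k+1}^{-\top}(\Xi_k-\mathbb E_k\Xi_k)\hat\Pi_{j,k+1}^{-1},$$
stopped at $T$, and take a union bound over the windows. With probability $1-o(1)$, all these sums are $o(1)$. Therefore
$$\Gamma_n\succeq\hat\Pi_{j,n}^\top\Gamma_j\hat\Pi_{j,n}+\Big(c\,\frac{n-j}d-o(1)\Big)I\qquad(0\le n-j\le d,\ n\le T).$$

Taking $j=\max(0,n-d)$ gives $cI\preceq\Gamma_n\preceq CI$ for all $n\le T$. The frozen columns are non-degenerate on $\mathcal I$ and $W_n$ is bounded, so $W_n^\top W_n\succeq cI$. For $n\ge d$ we also get $\hat\Pi_{n-d,n}^\top\Gamma_{n-d}\hat\Pi_{n-d,n}\preceq(1-c)\Gamma_n$. Iterating,
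$$\|\hat\Pi_{j,n}\|\le Ce^{-c(n-j)/d},\qquad\|\Pi_{j,n}\|\le C\qquad(j\le n\le T).\tag{19}$$
The second bound follows from the first by summation, because $|(M_k-I)s|\le C|\hat s|/d$.

*Step 2: only the last window matters.* Let $n=T$ and $|\xi|\le\rho$. Then $Y_n\xi=(W_ns,\Theta s')$ with $|s|+|s'|\le C\rho$. Put $j=\max(0,n-\lceil d\log^2d\rceil)$ and $s_k=\Pi_{k,n}s$. We have
$$W_ns=W_js_j+\sum_{k=j}^{n-1}D_ks_{k+1}.$$
By (19), $\|(W_j-W_0)s_j\|\le1/d$, since either $j=0$ or $\hat s_j$ is superpolynomially small. By (11) and (19), $(W_ns,\Theta s')$ is within distance $\lesssim b$ of
$$N=(W_0s_j,\Theta s')+\sum_{k=j}^{n-1}\big((D_k-\mathbb E_kD_k)\,\Pi_{j,k+1}^{-1}s_j,\ 0\big).$$

For deterministic $(j,s_j,s')$, this is a martingale of the form in Corollary B.3. Its amplitudes are $(|s_j|^2+|s'|^2)^{1/2}$ and $C\rho\,|\Pi_{j,k+1}^{-1}s_j|/\sqrt d$. Take a union bound over $j\le d^L$ and over the grid for $(s_j,s')$ used in Section C.3.

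At the actual triple, (19) gives $\mathcal A_n\lesssim1$. Rounding has negligible effect, since $\|\Pi_{j,k}^{-1}\|\le e^{C\log^2d}$ on the window. Hence $\mathcal E(Y_n\xi)\lesssim d^{-1/4}+b\lesssim d^{-1/4}$, which is (9). $\square$

## D Proof of the Breakdown Results

Let $x_1^0$ be a bounded Lipschitz function of one standard Gaussian, with mean $0$, variance $1$ and third moment $\kappa_3>0$. For example, standardize a close Lipschitz approximation of the indicator of $[1,\infty)$.Let $g_2,\dots,g_d$ be further independent standard Gaussians. Write $w_k=(u_k,w_k')$, $x=(x_1,x')$ and $\varrho_k=\|w_k'\|^2$.

### D.1 Whitened Inputs

Set
$$x_1=x_1^0,\qquad x_j=\frac{g_j+d^{-1/2}x_1\tanh g_j}{(1+d^{-1}\mathbb E\tanh^2g_j)^{1/2}}\quad(j\ge2).$$
This generator is $O(1)$-Lipschitz. Its law is invariant under a sign change of any $x_j$ with $j\ge2$, and $\mathbb Exx^\top=I_d$. Moreover $\mathbb Ex_1x_j^2=\mu_d/\sqrt d$, where $\mu_d\to2\mathbb E[g_2\tanh g_2]>0$. Consequently,
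$$\mathbb E[x_1(w\cdot x)^2]=\kappa_3u^2+\frac{\mu_d\varrho}{\sqrt d},\qquad\mathbb E[(w'\cdot x')(w\cdot x)^2]=\frac{2\mu_du\varrho}{\sqrt d}.\tag{20}$$
This proves the claim at initialization. The term $\mu_d\varrho/\sqrt d$ comes from a partial trace of the third moment, a source of signal familiar from tensor PCA [11].

The update is $w_{k+1}=w_k+\delta x_k(w_k\cdot x_k)^2$, with $\delta=\gamma d^{-5/4}$. Let $n_1=\lceil Bd^{1/4}/\delta\rceil$ for a constant $B$ chosen below. Let $T$ be the first time at which $|u_k|\ge1$, or $\varrho_k\notin[1/2,2]$, or $k=n_1$.

Before $T$, the increments of $u_k$ and $\varrho_k$ have conditional second moments $O(\delta^2)$, and $n_1\delta^2=O(1/d)$. By Doob's inequality, with probability $1-o(1)$, both martingale parts and $|u_0|$ are at most $d^{-1/3}/2$ up to time $T$.

By (20), the drift of $\varrho_k$ is $O(\delta d^{-1/2}+\delta^2d)$ per step, hence $O(B\gamma)+o(1)$ in total. If $B\gamma$ is small, then $\varrho_k\in[3/4,3/2]$ for all $k\le T$.

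Let $\bar u_k\ge0$ be the accumulated drift of $u_k$, so that $|u_k-\bar u_k|\le d^{-1/3}$. Put $t_k=\bar u_k+d^{-1/4}$. Since $u_k^2\ge\bar u_k^2/2-d^{-2/3}$, equation (20) gives, for $k<T$,
$$t_{k+1}\ge t_k+c\,\delta t_k^2,$$
where $c$ does not depend on $B$ or $\gamma$. As $t_k\le2$, it follows that $1/t_{k+1}\le1/t_k-c\delta/2$. But $1/t_0=d^{1/4}$, so $T\le2d^{1/4}/(c\delta)$.

Choose $B=3/c$, and then $\gamma$ small. Then $T<n_1=O(d^{3/2})$, and $1\le u_T\le2$. By (20),
$$\mathbb E(w_T\cdot x)^3=\kappa_3u_T^3+\frac{3\mu_du_T\varrho_T}{\sqrt d}\ge\kappa_3.$$
This proves Theorem 3.3(a). $\square$

### D.2 One Outlying Eigenvalue

Let $x=(\sqrt2\,x_1^0,g_2,\dots,g_d)$ and $\delta=\gamma/d$. The update
$$w_{k+1}=w_k+\delta\big(x_k(w_k\cdot x_k)-\tfrac32w_k\big)$$
is a form of Oja's rule [15]. Let $T$ be the first time at which $|u_k|\ge1$, or $\varrho_k>2$, or $k=n_1:=\lceil2\log d/\delta\rceil$.

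Before $T$, the increments of $u_k$ and $\varrho_k$ again have conditional second moments $O(\delta^2)$. Their martingale parts are therefore $o(1)$ with probability $1-o(1)$. The drift of $\varrho_k$ is $\delta(-\varrho_k+O(\gamma))$, which is negative when $\varrho_k\ge1$ and $\gamma$ is small. Hence $\varrho_k\le1+o(1)$ for all $k\le T$.

The process $(1+\delta/2)^{-k}u_k$, stopped at $T$, is a martingale whose increments have total variance $O(\gamma/d)$. Also $u_0\sim N(0,1/d)$. By Doob's inequality, with probability at least $1-C\gamma^{1/4}$,
$$|u_k|\ge\gamma^{1/4}d^{-1/2}(1+\delta/2)^k\qquad(k\le T).$$
The right side exceeds $1$ before $n_1$. Thus $T<n_1$ and $1\le|u_T|\le2$. Finally,
$$|\mathbb E(w_T\cdot x)^3|=2^{3/2}\kappa_3|u_T|^3\ge\kappa_3,$$
which proves Theorem 3.3(b). $\square$

## E Auxiliary Lemmas

### E.1 Fourier Inversion

**Lemma E.1.** Suppose that $Y^\top\Sigma Y=I_m$, $\|Y\|\le C$, and $\|\Delta(Y\xi)\|\le b$ for $|\xi|\le\rho$. Let $g$ be smooth and supported in the ball of radius $\rho$, with all derivatives up to order $j_0=2m+3+\lceil1/\eta\rceil$ bounded by $\rho$. Then
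$$\big\|\mathbb E[z\,g(Y^\top z)]-\Sigma Y\,\mathbb E\nabla g(Y^\top z)\big\|\lesssim b,\qquad\big|\mathbb Eg(Y^\top z)-\mathbb Eg(Y^\top z^\circ)\big|\lesssim b.$$

*Proof.* Write $g(y)=\int\check g(\xi)e^{i\xi\cdot y}d\xi$, where $|\check g(\xi)|\le C\rho^{m+1}(1+|\xi|)^{-j_0}$. The two differences equal
$$\int\check g(\xi)\,\Delta(Y\xi)\,d\xi\qquad\text{and}\qquad\int\check g(\xi)\big(\mathbb Ee^{iY\xi\cdot z}-e^{-|\xi|^2/2}\big)d\xi.$$
Since $\|\Delta(Y\xi)\|\le C(1+|\xi|)$, the region $|\xi|>\rho$ contributes at most $1/d$ to each. On $|\xi|\le\rho$, the hypothesis bounds the first integral.

For the second, the derivative of $t\mapsto e^{q(tw)/2}\mathbb Ee^{itw\cdot z}$ is $ie^{q(tw)/2}w\cdot\Delta(tw)$. Integrating over $[0,1]$ gives
$$|\mathbb Ee^{iw\cdot z}-e^{-q(w)/2}|\le\|w\|\sup_{0\le t\le1}\|\Delta(tw)\|.$$
For $w=Y\xi$ with $|\xi|\le\rho$, this is at most $C\rho b$. $\square$

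### E.2 Relative Bounds for Analytic Families

The next lemma makes (10) and (11) hold even when neurons merge and the noise nearly cancels. The division argument is the one used in singular learning theory [18].

We use Hironaka's theorem in the following form [2]. Let $H\not\equiv0$ be real analytic on a Euclidean space. Every point has a neighborhood that is the image of an analytic manifold under a proper analytic map $\pi$, such that near each point of the manifold, in suitable coordinates centered there, $H\circ\pi$ is a monomial times a non-vanishing analytic function.

**Lemma E.2.** Let $g(p,y)$ be real analytic on $\mathbb R^{m'}\times\mathbb R^m$. Suppose each of its derivatives grows at most polynomially in $y$, locally uniformly in $p$. Put $\sigma(p)=\|g(p,\cdot)\|_{L^2([0,1]^m)}$. For every compact $\mathcal P$ and every multi-index $\nu$, there is $C$ such that
$$|\partial_y^\nu g(p,y)|\le C\,\sigma(p)\,(1+|y|)^C\qquad(p\in\mathcal P,\ y\in\mathbb R^m).$$

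*Proof.* The function $\sigma^2$ is real analytic. If it vanishes identically, so does $g$. Otherwise apply Hironaka's theorem. By properness and compactness, $\mathcal P$ is covered by the images of finitely many closed coordinate cubes centered at $0$. Since $\sigma^2\ge0$, the exponents of the monomials are even. So on each cube $\sigma(\pi(u))\asymp|u^\beta|$ for some multi-index $\beta$.

Put $G(u,y)=g(\pi(u),y)$. The map $u\mapsto G(u,\cdot)$ is smooth into $L^2([0,1]^m)$ and is $O(|u_j|^{\beta_j})$. Hence, for $l<\beta_j$, the derivative $\partial_{u_j}^lG$ vanishes on $\{u_j=0\}$ for all $y\in[0,1]^m$. By analyticity in $y$, it vanishes there for all $y\in\mathbb R^m$. So do its derivatives in $y$ and in the other coordinates of $u$.

Applying Taylor's formula in each $u_j$ in turn gives
$$|\partial_y^\nu G(u,y)|\le|u^\beta|\sup_{u'}|\partial_u^\beta\partial_y^\nu G(u',y)|\le C\,\sigma(\pi(u))\,(1+|y|)^C,$$
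where $u'$ ranges over the cube. $\square$
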